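# Stalling and Damping of Riemannian Gradient Descent for Graph-Regularized Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Riemannian gradient descent for graph-regularized matrix completion scales the partial gradients by the inverse Gram matrices of the factors, damped by a parameter $\delta$. Its convergence theory requires $\delta>0$, but it is run with $\delta=0$. We show that the undamped method fails in exact arithmetic. Whenever the rank parameter exceeds the optimal rank and the solution is nonzero, the initial points that lead to a nonstationary limit have density one at every global minimizer. This holds for all sampling patterns and all graphs. For fully observed low-rank data, one superfluous column makes the method miss the minimum from almost every initial point. Underestimating the rank gives protection near the minimizers, but not globally. Finally, a nonincreasing damping schedule guarantees stationarity if and only if $\sum_t\delta_t=\infty$.

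**Keywords:** matrix completion; graph regularization; Riemannian preconditioning; line minimization; nonconvergence

**MSC:** 90C26, 65K05, 15A83

## 1 Introduction

Graph-regularized matrix completion estimates a matrix $M^\star\in\mathbb R^{m\times n}$ from its entries in a set $\Omega$, with the help of similarity graphs on its rows and columns [12]. Dong, Absil and Gallivan [2] study the formulation

$$
\min_{G\in\mathbb R^{m\times k},\,H\in\mathbb R^{n\times k}} f(G,H):=\frac12\|P_\Omega(GH^T-M^\star)\|_F^2+\frac\alpha2\left(\operatorname{Tr}(G^T\Theta^{\rm r}G)+\operatorname{Tr}(H^T\Theta^{\rm c}H)\right).\tag{1}
$$

Here $\alpha>0$, $P_\Omega$ zeroes the entries outside $\Omega$, and $\Theta^{\rm r}=I+\gamma_{\rm r}L^{\rm r}$, $\Theta^{\rm c}=I+\gamma_{\rm c}L^{\rm c}$ for graph Laplacians $L^{\rm r},L^{\rm c}$ and weights $\gamma_{\rm r},\gamma_{\rm c}\ge0$. Their preconditioned Riemannian gradient descent (RGD) moves along

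$$
\eta=-\left(\partial_Gf\,(H^TH+\delta I)^{-1},\ \partial_Hf\,(G^TG+\delta I)^{-1}\right),\tag{2}
$$

with a stepsize given by exact line minimization or by the Armijo rule.

The convergence theorem of [2] assumes $\delta>0$. The experiments use $\delta=0$, and the absence of singularities is attributed to an underestimated rank [2, Appendix A.5]. The damping thus looks like a mere guard against inverting a singular matrix. In this paper, we ask how much damping the method needs in order to reach a stationary point. We obtain the following answers.

- **Overestimated rank.** Let $\delta=0$, and let $k$ exceed the optimal rank. A typical initial point at distance $\epsilon$ from a nonzero minimizer has a column space error of order $\epsilon$. The whole run changes this error by only $O(\epsilon^{3/2})$, and its limit is not stationary (Theorem 5.2).
- **Almost every initial point.** For a fully observed matrix of low rank $r$, with no graph and $k=r+1$, the undamped method misses the minimum value from almost every initial point (Theorem 5.5).
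- **Underestimated rank.** The explanation in [2] is valid near the minimizers (Proposition 5.6). It is false globally, even if the optimal rank is arbitrarily larger than $k$ (Theorem 5.7).
- **The damping required.** A nonincreasing schedule $(\delta_t)$ works on all instances exactly when $\sum_t\delta_t=\infty$. For a small constant $\delta$, the worst-case iteration count is of order $1/\delta$ (Theorem 5.8).

Section 6 exhibits the failure under the random sampling and spectral initialization used in [2].

## 2 Related Work and Discussions

**Scaled gradient methods.** The metric behind (2) is due to Mishra et al. [9]. Without regularization and at the exact rank, the undamped method has strong recovery guarantees from a good initial point [13, 3, 8]. For an overestimated rank, Zhang et al. [17] observed erratic behavior numerically, and they and Xu et al. [16] proved convergence results for damped variants. Knight [6] discusses rank deficiency as a cause of numerical breakdown. The failure studied here is caused by the regularizer. It occurs even when every inverse exists and every step decreases $f$.

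**Convergence to nonstationary points.** The closest result is that of Levin, Kileel and Boumal [7]. They construct a cost function and an initial point for which a projected gradient method on bounded-rank matrices converges to a nonstationary point of lower rank; see [11] for a remedy. In their example, the stationarity measure tends to zero. Hou et al. [4] prove almost sure escape from certain points of this kind for an unregularized cost. In our setting, the Riemannian gradient stays away from zero and the stepsizes are summable. The failure needs neither a specially constructed cost nor a special initial point.

The mechanism resembles the jamming of steepest descent at a kink of a nonsmooth function, described by Wolfe [15] and analyzed on a model function by Asl and Overton [1]. We borrow from that setting the idea of comparing the decrease that the steps must produce with the decrease that is available. Here the function is a polynomial and the singularity lies in the metric. The main difficulty is that a step of small Riemannian length can change the factors, and their product, by a large amount.

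## 3 Notation, definitions and problem statement

We assume $k\le\min(m,n)$. The Frobenius (or Euclidean), spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The $k$-th *smallest* eigenvalue of a symmetric matrix is $\lambda_k(\cdot)$.

Replacing $(M^\star,\delta,G,H)$ by $(M^\star/\alpha,\delta/\alpha,G/\sqrt\alpha,H/\sqrt\alpha)$ reduces the problem to $\alpha=1$ and preserves the stepsizes. **We take $\alpha=1$ unless $\alpha$ is displayed.** We write

$$
W=\begin{pmatrix}G\\H\end{pmatrix},\quad X=GH^T,\quad K=WW^T,\quad S=P_\Omega(X-M^\star),\quad Z(Y)=\begin{pmatrix}\Theta^{\rm r}&Y\\Y^T&\Theta^{\rm c}\end{pmatrix},
$$

and $\Theta=Z(0)\succeq I$. The Euclidean gradient is $\nabla f(W)=Z(S)W$. For every $Y$ supported on $\Omega$, expanding the square gives

$$
2f(W)=\langle Z(Y),K\rangle+\|S-Y\|^2-\|Y\|^2-2\langle Y,M^\star\rangle.\tag{3}
$$

The quantities $X$, $f$ and $\|\nabla f\|^2=\langle Z(S)^2,K\rangle$ are continuous functions of $K$. We therefore say that a sequence $(W_t)$ *converges* if $(K_t)$ does.

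**The optimal rank.** The objective is convex in $K$. Its minimization over all $K\succeq0$ is the *convex relaxation* of (1). Without graphs, this is equivalent to minimizing $\frac12\|P_\Omega(X-M^\star)\|^2+\|X\|_*$.

A matrix $K\succeq0$ solves the relaxation if and only if $Z(S)\succeq0$ and $Z(S)K=0$. By strict convexity in $S$, all solutions have the same residual $S_*$. We set $Z_*=Z(S_*)$ and call

$$
r_*:=\dim\ker Z_*
$$

the *optimal rank*. Every solution has rank at most $r_*$, and a strictly complementary solution has rank exactly $r_*$.

**Problem statement.** RGD is the iteration $W_{t+1}=W_t+s_t\eta_t$. Under *line minimization*, $s_t$ is any global minimizer of $f(W_t+s\eta_t)$ over $s\ge0$. An undamped run starts from factors of full column rank. It ends only at a stationary point or at a rank-deficient factor, in which case its last iterate counts as its limit. The *spectral initialization* is $(U_0\Sigma_0^{1/2},V_0\Sigma_0^{1/2})$, where $U_0\Sigma_0V_0^T$ is a rank-$k$ truncated SVD of $P_\Omega(M^\star)$. We ask when $\inf_t\|\nabla f(W_t)\|=0$.

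## 4 Descent steps on the product space $\mathbb R^{m\times k}\times\mathbb R^{n\times k}$

For $\delta=0$, the direction (2) is the negative gradient for the metric

$$
\|D\|_W^2=\|D_GH^T\|^2+\|D_HG^T\|^2.
$$

We write $\Gamma(W)=\|\eta\|_W$ for the norm of this gradient. For a step $W_{t+1}=W_t+D_t$, let

$$
\Delta_t=f(W_t)-f(W_{t+1}),\qquad \ell_t=-\langle\nabla f(W_t),D_t\rangle.
$$

**Definition 4.1.** Let $\tau,\sigma\in(0,1]$. A run is *admissible* if every step satisfies $\Delta_t\ge0$ and

$$
\tau\,\Gamma(W_t)\|D_t\|_{W_t}\ \le\ \ell_t\ \le\ \sigma^{-1}\Delta_t+\sqrt{\Delta_t}\,\|D_t\|^2.\tag{4}
$$

Undamped RGD satisfies the first inequality with $\tau=1$. So does, with a smaller $\tau$, a conjugate gradient method that restarts when its angle with $\eta$, measured in this metric, is too large. The Armijo condition $\Delta_t\ge\sigma\ell_t$ implies the second inequality. The last term of (4) accommodates line minimization, which may jump to a distant well of the quartic.

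**Lemma 4.2.** *Line minimization along a descent direction satisfies the second inequality of (4) with $\sigma=1/2$.*

*Proof.* The polynomial $p(u)=f(W+uD)$ is minimized over $[0,\infty)$ at $u=1$. Hence
$$
p(u)=p(1)+(u-1)^2(\Delta+bu+c_4u^2),
$$
where the last factor is nonnegative on $[0,\infty)$ and $c_4=\frac12\|P_\Omega(D_GD_H^T)\|^2\le\|D\|^4/8$. Therefore $b\ge-2\sqrt{\Delta c_4}$, and $\ell=-p'(0)=2\Delta-b\le2\Delta+\sqrt\Delta\,\|D\|^2$. □

The next lemma bounds the Riemannian gradient from below. It also shows that the metric controls the first-order change of all of $K$, however unbalanced the factors are.

**Lemma 4.3.** *If $G$ and $H$ have rank $k$, then for every $D$,*

$$
\Gamma(W)\ge\lambda_k(Z(S)),\qquad \|DW^T\|\le\left(1+\|S\|_2+\Gamma(W)\right)\|D\|_W.\tag{5}
$$

*Proof.* Both $(G^TG)^{-1}$ and $(H^TH)^{-1}$ dominate $(W^TW)^{-1}$. With $P_W$ the orthogonal projector onto the range of $W$, this gives
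$$
\Gamma^2=\operatorname{Tr}\left(\partial_Gf\,(H^TH)^{-1}\partial_Gf^T\right)+\operatorname{Tr}\left(\partial_Hf\,(G^TG)^{-1}\partial_Hf^T\right)\ge\|Z(S)P_W\|^2.
$$
By the Courant–Fischer theorem, the range of $W$ contains a unit vector $z$ with $z^TZ(S)z\ge\lambda_k(Z(S))$. This proves the first inequality.

Let $T=G(H^TH)^{-1}H^T$, so that $G=TH$. The matrix
$$
\partial_Gf\,(H^TH)^{-1}H^T=SP_H+\Theta^{\rm r}T
$$
has norm at most $\Gamma$. Since $\Theta^{\rm r}\succeq I$, we get $\|T\|_2\le\|S\|_2+\Gamma$, and so
$$
\|D_GG^T\|=\|D_GH^TT^T\|\le(\|S\|_2+\Gamma)\|D_GH^T\|.
$$
The block $D_HH^T$ is bounded in the same way. Summing the squared norms of the four blocks of $DW^T$ proves the second inequality. □

Our positive statements use the classical argument of Zoutendijk [10, §3.2]; compare [2, Lemma 5.3].

**Lemma 4.4.** *Suppose that $\{f\le f(W_0)\}$ lies in the ball $\|W\|\le R$, and that $\nabla f$ is $L$-Lipschitz on this ball. Then RGD with line minimization and damping $\delta_t\ge0$ satisfies*

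$$
\Delta_t\ge\frac{\delta_t+\min\{\sigma_{\min}^2(G_t),\sigma_{\min}^2(H_t)\}}{2L(\delta_t+R^2)}\,\|\nabla f(W_t)\|^2.\tag{6}
$$

*Proof.* Let $a$ be the numerator in (6). The number $-\langle\nabla f,\eta\rangle$ is at least $a\|\eta\|^2$ and at least $\|\nabla f\|^2/(\delta_t+R^2)$. Thus $\kappa=-\langle\nabla f,\eta\rangle/\|\eta\|$ satisfies $\kappa^2\ge a\|\nabla f\|^2/(\delta_t+R^2)$. The search ray stays in the sublevel set as long as $f$ decreases along it. On that part, the slope at distance $u$ is at most $-\kappa+Lu$. Hence $\Delta_t\ge\kappa^2/(2L)$. □

## 5 Convergence analysis

We first give a criterion under which every admissible run is trapped. We then treat overestimated and underestimated ranks, and finally determine the damping that is needed.

### 5.1 A trapping criterion

The criterion rests on the decomposition

$$
K_t=K_0+N_t+E_t,\qquad N_t=\sum_{j<t}D_jD_j^T\succeq0,\qquad E_t=\sum_{j<t}(D_jW_j^T+W_jD_j^T).\tag{7}
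$$

When $\Gamma$ is bounded below, Lemma 4.3 bounds $E_t$ in terms of the decrease of $f$. Up to this error, $K_t$ can only increase.

**Proposition 5.1.** *Given $k,\tau,\sigma$, $\mu>0$ and $\Lambda\ge1$, there are $c,C>0$, depending on these five numbers only, with the following property. Let $Y$ be supported on $\Omega$, and let $Z(Y)=A+B$ with $A,B\succeq0$. Assume that*

$$
\lambda_k(Z(Y))\ge\mu,\qquad \max\{\|\Theta\|_2,\|Y\|,\|BW_0\|\}\le\Lambda,\qquad\|B\|_2\le c,
$$

*and that $\langle A,K_0\rangle+\|S_0-Y\|^2\le\epsilon^2$ for some $0<\epsilon\le c$. Then every admissible run from $W_0$ converges, and for all $t$,*

$$
\|K_t-K_0\|_*\le C\epsilon,\qquad\|A(K_t-K_0)\|\le C\epsilon^{3/2}.\tag{8}
$$

*For undamped RGD, moreover, $\Gamma(W_t)\ge\mu/2$ at every step and $\sum_ts_t\le C\epsilon^2$.*

*Proof.* Define
$$
\Phi_t=f(W_0)-f(W_t),\qquad v_t^2=\langle A,K_t\rangle+\|S_t-Y\|^2,
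$$
$$
a_t=\operatorname{Tr}N_t,\qquad e_t=\sum_{j<t}\|D_jW_j^T+W_jD_j^T\|_*.
$$
We prove by induction that

$$
2\Phi_t+v_t^2\le2\epsilon^2,\qquad e_t\le C_*\epsilon^2,\qquad a_t\le C_*\epsilon.\tag{9}
$$

The constants $C,C_1,C_2$ below depend neither on $C_*$ nor on $c$. We choose $C_*$ after them, and then choose $c\le\min\{1/2,\tau\mu/8,1/C_*\}$ small enough. The claim holds at $t=0$. Assume it up to $t$, and let $\Phi,v,a,e$ denote the values at $t+1$.

*Step 1: three inequalities.* For $j\le t$, we have $\|S_j\|\le\Lambda+1$. By (5) and Weyl's inequality, $\Gamma(W_j)\ge\mu-v_j\ge\mu/2$. Since $D_jW_j^T$ has rank at most $k$, (4) and (5) give

$$
\|D_j\|_{W_j}\le\frac{2\ell_j}{\tau\mu},\qquad\|D_jW_j^T+W_jD_j^T\|_*\le C\ell_j.\tag{10}
$$

Summing, and using (4) again,

$$
e\le C\sum_{j\le t}\ell_j\le C\left(\Phi+\sqrt\Phi\,a\right).\tag{11}
$$

By (3), (7) and $\langle B,N_{t+1}\rangle\ge0$,

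$$
2\Phi+v^2=v_0^2-\langle B,N_{t+1}+E_{t+1}\rangle\le\epsilon^2+ce.\tag{12}
$$

Finally, $2f=\|S\|^2+\langle\Theta,K\rangle$ does not increase and $\Theta\succeq I$, so

$$
a\le\|S_0\|^2-\|S_{t+1}\|^2+\Lambda e.\tag{13}
$$

*Step 2: the last step is bounded.* We have $\|AW_t\|^2\le2\Lambda v_t^2$ and $\|BW_t\|^2=\langle B^2,K_t\rangle\le\Lambda^2+a_t+e_t\le\Lambda^2+2$. Thus $\|Z(Y)W_t\|\le C$. By (10) and $c\le\tau\mu/8$,
$$
\begin{aligned}
\ell_t&=-\langle Z(Y)W_t,D_t\rangle-\langle S_t-Y,\ D_{t,G}H_t^T+G_tD_{t,H}^T\rangle\\
&\le C\|D_t\|+\sqrt2\,v_t\|D_t\|_{W_t}\le C\|D_t\|+\ell_t/2.
\end{aligned}
$$
Hence $e\le e_t+C\|D_t\|\le1+C\sqrt a$. By (13), $a\le(\Lambda+1)^2+\Lambda e$. Together these give $e\le C_1$.

*Step 3: closing the induction.* Put $u=\epsilon^2+ce\le c^2+cC_1$. By (12), $\Phi\le u$ and $v\le\sqrt u$. Since
$$
\|S_0\|^2-\|S_{t+1}\|^2\le2\|S_0\|\,\|S_{t+1}-S_0\|\le2(\Lambda+1)(v+\epsilon),
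$$
(13) gives $a\le C(\sqrt u+e)$. Substituting into (11) yields
$$
e\le C_2(u+\sqrt u\,e)=C_2\epsilon^2+C_2(c+\sqrt u)\,e.
$$
For small $c$, we have $C_2(c+\sqrt u)\le1/2$. Then $e\le2C_2\epsilon^2$, $u\le2\epsilon^2$ and $a\le C\epsilon$. This proves (9).

By (9), both series in (7) converge absolutely, and the first bound in (8) holds. Moreover, $\langle A,N_t\rangle\le v_t^2+\|A\|_2e_t\le C\epsilon^2$. Therefore
$$
\|AN_t\|^2\le\|A\|_2\,\langle A,N_t\rangle\operatorname{Tr}N_t\le C\epsilon^3,
$$
which gives the second bound. For RGD, $\ell_t=s_t\Gamma(W_t)^2\ge s_t\mu^2/4$, and $\sum_t\ell_t\le C\epsilon^2$ by (9) and (11). □

### 5.2 Overestimated rank

Let $k>r_*$ and $f_*=\min f$. The minimizers of $f$ are then the factors of the solutions of the relaxation. Let $\mathcal U\subset\mathbb R^m$ consist of the upper blocks of the vectors in $\ker Z_*$, and let $\Pi$ be the orthogonal projector onto $\mathcal U^\perp$. Then $\Pi\ne0$, and every minimizer satisfies $\Pi G=0$. Thus $\Pi X$ is a column space error that any successful run must remove.

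**Theorem 5.2.** *Let $\Omega$ and the graphs be arbitrary. Assume that $k>r_*$ and that $0$ does not minimize $f$. There are $C,\epsilon_0>0$ such that every admissible run with $f(W_0)-f_*<\epsilon_0$ converges and satisfies*

$$
\sup_t\|\Pi(X_t-X_0)\|\le C\left(f(W_0)-f_*\right)^{3/4}.\tag{14}
$$

*There is an open set $\mathcal O$ from which every admissible run converges to a nonstationary point. For every minimizer $W_*$, the set $\mathcal O$ contains all but a fraction $O(\sqrt\epsilon)$ of the ball of radius $\epsilon$ around $W_*$.*

*Proof.* By (3), $2(f-f_*)=\langle Z_*,K\rangle+\|S-S_*\|^2$. Apply Proposition 5.1 with
$$
Y=S_*,\quad A=Z_*,\quad B=0,\quad \mu=\lambda_k(Z_*)>0,\quad \epsilon^2=2(f(W_0)-f_*).
$$
The range of $\operatorname{Diag}(\Pi,0)$ is orthogonal to $\ker Z_*$. Hence $\operatorname{Diag}(\Pi,0)=\operatorname{Diag}(\Pi,0)Z_*^\dagger Z_*$, and (14) follows from (8).

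A polynomial has finitely many critical values. After reducing $\epsilon_0$, every stationary point with $f<f_*+\epsilon_0$ is therefore a minimizer, and has $\Pi X=0$. By (14), we may take
$$
\mathcal O=\left\{W:\ f(W)-f_*<\epsilon_0,\ \ \|\Pi X\|>C(f(W)-f_*)^{3/4}\right\}.
$$
For $W=W_*+\epsilon\Xi$ with $\|\Xi\|\le1$, we have $f(W)-f_*=O(\epsilon^2)$ and $\Pi X=\epsilon\,\Pi\Xi_GH_*^T+O(\epsilon^2)$. For small $\epsilon$, it follows that $W\notin\mathcal O$ only if $\|\Pi\Xi_GH_*^T\|=O(\sqrt\epsilon)$.

We have $H_*\ne0$, since otherwise stationarity would give $G_*=0$. The linear map $\Xi\mapsto\Pi\Xi_GH_*^T$ is therefore nonzero, and the exceptional $\Xi$ lie in a slab of width $O(\sqrt\epsilon)$. □

Theorem 5.2 leaves open whether distant initial points are steered into the thin exceptional set. We rule this out for the most basic instance:

$$
\begin{gathered}
\text{all entries are observed},\qquad\Theta=I,\qquad\operatorname{rank}M^\star=r\ge1,\\
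\sigma_r(M^\star)>\alpha,\qquad k=r+1,\qquad\min(m,n)\ge2r+1.
\end{gathered}\tag{15}
$$

Let $M^\star=U\Sigma V^T$ be a compact SVD, and let $V_\perp$ be an orthonormal basis of $\ker M^\star$. Then $S_*=-UV^T$, and the minimizers are the pairs $(UQ,VQ)$ with $Q\in\mathbb R^{r\times k}$ and $QQ^T=\Sigma-I$. Since $V_\perp^T\partial_Hf=V_\perp^TH(G^TG+I)$, undamped RGD satisfies

$$
V_\perp^TH_{t+1}=V_\perp^TH_t\,J_t,\qquad J_t=(1-s_t)I-s_t(G_t^TG_t)^{-1}.\tag{16}
$$

The next two lemmas concern undamped RGD with line minimization under (15). The first shows that success requires an exact loss of rank in (16). The second shows that this almost never happens.

**Lemma 5.3.** *If the run is infinite and $f(W_t)\to f_*$, then $\operatorname{rank}(V_\perp^TH_t)<k$ for some $t$.*

*Proof.* We omit the index $t$, and all asymptotics refer to $t\to\infty$. By coercivity, $G=UQ+o(1)$ and $H=VQ+o(1)$ for some $Q=Q_t$ as above.

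Let $g$ and $h$ be the smallest singular values of $G$ and $H$. They tend to zero, while the other singular values stay bounded below. Write $Gv_G=g\hat g$ and $Hv_H=h\hat h$ with unit singular vectors. Then $U^T\hat g=o(1)$ and $V^T\hat h=o(1)$.

Both $v_G$ and $v_H$ approach the line $\ker Q$, and we choose their signs so that $d=v_H-v_G=o(1)$. Since $d\perp v_H+v_G$, the vector $a=Qd$ has norm comparable to $\|d\|$. Set
$$
\omega^2=\|a\|^2+g^2+h^2,\qquad\nu=\min(g^2,h^2),\qquad p=\nu/h^2,\qquad q=\nu/g^2.
$$

*The search direction.* We have $Gv_H=Ua+g\hat g+o(\omega)$ and $SHv_H=hS\hat h=o(\omega)$. Arguing likewise for the other factor,
$$
\partial_Gf\,v_H=Ua+g\hat g+o(\omega),\qquad\partial_Hf\,v_G=-Va+h\hat h+o(\omega).
$$
Also, $(H^TH)^{-1}=h^{-2}v_Hv_H^T+O(1)$, the analogous formula holds for $G$, and $\nabla f=o(1)$. Hence
$$
\nu\eta=-zv_H^T+o(\omega),\qquad z=\begin{pmatrix}p(Ua+g\hat g)\\q(-Va+h\hat h)\end{pmatrix}.
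$$
Define
$$
b_1=(p+q)\|a\|^2+pg^2+qh^2,\qquad b_2=(p+q)^2\|a\|^2+p^2g^2+q^2h^2.
$$
With $Z_*=Z(-UV^T)$ and $w=Wv_H$, direct multiplication gives, up to errors $o(\omega^2)$,

$$
w^TZ_*w=\omega^2,\qquad z^TZ_*w=\nu\Gamma^2=b_1,\qquad z^TZ_*z=b_2.\tag{17}
$$

If $h\le g$, then $p=1$ and $q=h^2/g^2\le1$. In that case $b_1=(1+q)\|a\|^2+(1+q^2)g^2$ and $b_2=(1+q)^2\|a\|^2+(1+q^3)g^2$. These formulas and their symmetric counterparts show that

$$
\tfrac12\omega^2\le b_1\le2\omega^2,\qquad\tfrac12\le b_1/b_2\le\tfrac32.\tag{18}
$$

*The stepsize.* Write $s=\nu\hat s$. By (3) with $Y=S$,
$$
f(W+s\eta)-f(W)=-\hat s\left(b_1+o(\omega^2)\right)+\tfrac12\hat s^2\left(b_2+o(\omega^2)\right)+\tfrac12\|X(s)-X\|^2,
$$
where $X(s)$ is the product at $W+s\eta$ and the error terms do not depend on $\hat s$. By (18), this expression is positive for $\hat s\ge4$. For $\hat s\le4$, we have $\|X(s)-X\|\le\sqrt2\,s\Gamma+s^2\|\eta\|^2=O(\omega^2)$, so the last term is negligible. Line minimization therefore selects $\hat s=b_1/b_2+o(1)$.

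*Geometric decay.* The new iterate is $W^+=W-\hat szv_H^T+o(\omega)$. The smallest singular value of $H$ is separated from the others, so $v_H^+=v_H+O(\omega)$ up to sign. Since $Z_*^{1/2}W^+=o(1)$,
$$
Z_*^{1/2}W^+v_H^+=Z_*^{1/2}(w-\hat sz)+o(\omega).
$$
By (17) at both iterates and by (18),
$$
(1+o(1))(\omega^+)^2=\omega^2-b_1^2/b_2+o(\omega^2)\le\left(\tfrac34+o(1)\right)\omega^2.
$$
Thus $\omega_t$ decays geometrically, and $W_t=W_\infty+O(\omega_t)$ for a minimizer $W_\infty$.

*The product of the $J_t$.* Let the unit vector $e$ span $\ker G_\infty$. Then
$$
J_t=I-\hat s_tq_t\,ee^T+O(\omega_t),\qquad0\le\hat s_tq_t\le2,
$$
for large $t$. The matrices $I-\hat s_tq_t\,ee^T$ have spectral norm one and fix a unit vector $e'\perp e$. For $T$ large and all $t>T$, we obtain
$$
\|J_T\cdots J_{t-1}e'-e'\|\le\prod_{j\ge T}(1+C\omega_j)-1\le\tfrac12.
$$
On the other hand, $V_\perp^TH_T\,J_T\cdots J_{t-1}=V_\perp^TH_t\to0$. Hence $V_\perp^TH_T$ is not injective. □

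**Lemma 5.4.** *For almost every $W_0$, the run is infinite and $V_\perp^TH_t$ has rank $k$ for all $t$.*

*Proof.* Extend $f$ and $\eta$ to complex $W$ by the same formulas, without conjugation. Call $W$ *regular* if $G^TG$, $H^TH$ and $H^TV_\perp V_\perp^TH$ are invertible. A real regular point is not stationary, because $V_\perp^T\partial_Hf\neq0$. A *successor* of a regular $W$ is any $W+s\eta$ such that $s\in\mathbb C$ is a root of $\frac{d}{ds}f(W+s\eta)$. Line minimization always selects a successor.

Let $\mathcal B_t$ be the set of points from which some chain of at most $t$ successors reaches an irregular point. By Chevalley's theorem on projections, $\mathcal B_t$ is constructible. If it misses a nonempty Euclidean open set, then it lies in a proper algebraic subset, and its real points form a null set.

It thus suffices to find one point from which all chains remain regular and all the cubics $\frac d{ds}f(W+s\eta)$ have nonzero leading coefficients. By continuity of the roots, a neighborhood of this point then misses $\mathcal B_t$.

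By (15), there are matrices $E,E'$ with $k$ orthonormal columns such that $U^TE=0$ and $V^TE'=0$. The plane $\{(xE,yE')\}$ is invariant. On it,
$$
f=\text{const}+\tfrac k2F,\qquad F=(1+x^2)(1+y^2),\qquad\eta=-\left(\frac{x(1+y^2)}{y^2},\ \frac{y(1+x^2)}{x^2}\right).
$$
Choose $x,y$ algebraically independent over $\mathbb Q$. Such a point is regular, and its cubic has a nonzero leading coefficient. It remains to show that every successor $(x_+,y_+)$ is again algebraically independent.

The search line meets the coordinate axes at
$$
I_1=\frac{x(y^2-x^2)}{y^2(1+x^2)},\qquad I_2=\frac{y(x^2-y^2)}{x^2(1+y^2)}.
$$
The lowest-order parts of these functions are homogeneous of degree one, with the nonconstant ratio $-x^3/y^3$. Their Jacobian is therefore not identically zero, and the numbers $I_1,I_2$ are algebraically independent.

Consequently the line contains no point with algebraic coordinates. In particular, it avoids the critical points $(0,0)$ and $(\pm i,\pm i)$ of $F$. It is thus the tangent line at $(x_+,y_+)$ to a level curve of $F$, so $I_1,I_2\in\mathbb Q(x_+,y_+)$. This field therefore has transcendence degree two. □

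Since $f(W_t)$ is nonincreasing, the two lemmas give the following result.

**Theorem 5.5.** *Under (15), undamped RGD with line minimization satisfies $\lim_tf(W_t)>\min f$ for Lebesgue-almost every initial point.*

### 5.3 Underestimated rank

Let $f_j^*$ denote the minimum of (1) with $j$ columns. The next statement is the valid part of the explanation in [2]. Its first half is the usual rank-deficiency argument, as in [5].

**Proposition 5.6.** *Suppose that every solution of the relaxation has rank at least $k$. Then $f_k^*<f_{k-1}^*$. If $f(W_0)<f_{k-1}^*$, then undamped RGD with line minimization either reaches a stationary point or satisfies $\nabla f(W_t)\to0$.*

*Proof.* If $f_k^*=f_{k-1}^*$, some minimizer has a zero column. The optimality conditions, taken to second order in that column, give $Z(S)W=0$ and $Z(S)\succeq0$. This yields a solution of the relaxation of rank less than $k$, a contradiction.

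If $Gv=0$ or $Hv=0$ for a unit vector $v$, then $f(W)\ge f(W(I-vv^T))\ge f_{k-1}^*$. The singular values of both factors are therefore bounded below on the compact set $\{f\le f(W_0)\}$. Summing (6) completes the proof. □

The condition on $f(W_0)$ cannot be dropped. To show this, we use Proposition 5.1 with $B\ne0$. For $Z\succ0$ and $w\neq0$, the Cauchy–Schwarz inequality gives

$$
B=\frac{Zww^TZ}{w^TZw}\succeq0,\qquad A=Z-B\succeq0,\qquad Aw=0,\qquad\|B\|_2=\frac{\|Zw\|^2}{w^TZw}.\tag{19}
$$

**Theorem 5.7.** *Fix $\tau,\sigma$ and integers $N\ge k\ge2$. There is an instance of (1) whose relaxation has only solutions of rank at least $N$, and a nonempty open set of initial points from which every admissible run converges and satisfies $\|\nabla f(W_t)\|\ge1$ for all $t$.*

*Proof.* Take $\Theta=I$, and index the rows and columns by $0,\dots,N$. Let
$$
\Omega=\{(0,0)\}\cup\{(i,j):1\le i\le j\le N\},
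$$
with $M^\star_{00}=R^2+1-1/R$ and $M^\star_{ij}=2\zeta^{j-i}$ on the rest of $\Omega$. We choose $\zeta$ first and $R>1$ second.

Let $X'$ be the trailing $N\times N$ block of $X$. We have $\|X\|_*\ge|X_{00}|+\|X'\|_*$, with equality for block diagonal $X$. Hence the block $X'$ of any solution solves the corresponding $N\times N$ problem, which does not involve $R$.

For $\zeta=0$, the identity solves that problem. All its solutions share the same residual, so they are all unit lower triangular. The solutions are uniformly bounded for small $\zeta$, and their limits as $\zeta\to0$ solve the limiting problem. We can therefore fix $\zeta>0$ for which they are all nonsingular. This proves the rank assertion.

Let $a_i=\sqrt2\,\zeta^{-i}$ and $b_i=\sqrt2\,\zeta^i$ for $1\le i\le N$, and put $\kappa=\|a\|^2+\|b\|^2$. Let $\bar W$ have first column $w=(R,a;R,b)$ and all other columns zero. Its residual is $Y=-(1-1/R)e_0e_0^T$. The matrix $Z=Z(Y)$ has the simple eigenvalue $1/R$, and its other eigenvalues are at least $1$. Since $Zw=(1,a;1,b)$, (19) gives
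$$
\|B\bar W\|=\|\nabla f(\bar W)\|=\sqrt{2+\kappa},\qquad\|B\|_2=\frac{2+\kappa}{2R+\kappa}.
$$
Take $\mu=1$ and $\Lambda=1+\sqrt{2+\kappa}$. The constant $c$ of Proposition 5.1 does not depend on $R$, so we can fix $R$ with $\|B\|_2\le c$.

As $W_0\to\bar W$, the quantity $\langle A,K_0\rangle+\|S_0-Y\|^2$ tends to zero. By (8), $\sup_t\|K_t-ww^T\|\to0$, uniformly over admissible runs. The full-rank points sufficiently close to $\bar W$ form the required set. □

### 5.4 The damping required

We now use a damping $\delta_t$ at step $t$.

**Theorem 5.8.** *Let $(\delta_t)$ be nonnegative and nonincreasing. RGD with line minimization satisfies $\inf_t\|\nabla f(W_t)\|=0$ for all instances of (1) and all initial points if and only if $\sum_t\delta_t=\infty$. More precisely:*

*(a) For each instance and initial point, there is a constant $C$, independent of the schedule, such that*
$$
\min_{t<T}\|\nabla f(W_t)\|^2\le\frac{C}{\sum_{t<T}\min(\delta_t,1)}.
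$$

*(b) Let $m=n=k=5$ and $\Theta=I$, and let $M^\star=\alpha\operatorname{Diag}(4,10^{-6}I_4)$ be fully observed. From the spectral initialization,*
$$
\|\nabla f(W_T)\|\ge2\alpha^{3/2}\quad\text{whenever}\quad\sum_{t<T}\delta_t\le10^{-6}\alpha.
$$

*Proof.* Part (a) follows by summing (6), and part (b) is proved in Appendix A. If the schedule is not summable, apply (a). If it is summable, apply (b) with any $\alpha>10^6\sum_t\delta_t$. □

For a constant $\delta\le1$, part (a) reaches any fixed tolerance in $O(1/\delta)$ iterations. Part (b) shows that this order cannot be improved.

## 6 An example with random sampling

The last result uses the sampling model and the initialization of [2]. The data matrix is constant, hence perfectly smooth on every graph. The parameter $\alpha$ lies in a particular interval, whose relative width does not depend on $n$.

**Corollary 6.1.** *Fix $k\ge2$, a sampling rate $\rho\in(0,1)$ and a bound on $\|\Theta\|_2$. There is $\beta_0\in(0,1)$ such that the following holds for each $\beta\in(0,\beta_0)$. Let $M^\star=\mathbf 1\mathbf 1^T\in\mathbb R^{n\times n}$ and $\alpha=\rho(1-\rho)n/(1-\beta)$, and reveal the entries independently with probability $\rho$. For any graphs obeying the bound, undamped RGD with line minimization and spectral initialization satisfies*
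$$
\sup_t\frac{\|X_t-X_0\|}{\|X_0\|}\to0,\qquad\inf_t\frac{\|\nabla f(W_t)\|}{\|\nabla f(W_0)\|}\to1
$$
*in probability as $n\to\infty$.*

*Proof.* After normalization, $M^\star=\theta uu^T$ with $u=\mathbf 1/\sqrt n$ and $\theta=(1-\beta)/(\rho(1-\rho))$. An $n\times n$ matrix with independent, centered, uniformly bounded entries has spectral norm $O(\sqrt n)$ with probability tending to one [14, Theorem 4.4.5]. Thus $\|P_\Omega(M^\star)-\rho M^\star\|_2=o(1)$.

By perturbation of singular values and vectors, $W_0=[w,0,\dots,0]+o(1)$ with $w=\pm\sqrt{\rho\theta}\,(u;u)$. Therefore $Y=S_0$ satisfies
$$
\|Y\|\le\theta+o(1),\qquad\|Y+(1-\beta)uu^T\|_2=o(1).
$$
Both Laplacians annihilate $u$. Hence $Z(-(1-\beta)uu^T)$ has eigenvalue $\beta$ on $w$ and is at least $I$ on $w^\perp$. With probability tending to one, it follows that $Z(Y)\succ0$ and $\lambda_k(Z(Y))\ge1/2$.

The splitting (19) of $Z(Y)$ has $\|B\|_2=\beta+o(1)$ and $\langle A,K_0\rangle=o(1)$. In Proposition 5.1, the bound $\Lambda$, and hence $c$, can be chosen independently of $n$ and $\beta$. For $\beta<\beta_0:=c$, we obtain $\sup_t\|K_t-ww^T\|_*=o(1)$. Uniformly in $t$, this gives $X_t=\rho M^\star+o(1)$ and $\|\nabla f(W_t)\|=\beta\sqrt{2\rho\theta}+o(1)$. □

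## 7 Conclusion

In this paper, we showed that the damping in (2) is necessary for the regularized problem (1). Without it, the Riemannian gradient stays bounded below near a minimizer whenever the rank is overestimated, and the iteration stops making progress before the error is removed. Underestimating the rank removes this obstruction near the minimizers, but not elsewhere. Among nonincreasing schedules, a divergent sum is exactly what guarantees stationarity.

Failure from almost every initial point was proved only under (15). For general graphs, sampling patterns and $k>r_*$, we proved the density statement of Theorem 5.2, and whether the successful initial points always form a null set remains open. The right-invariant metric of [2] is not covered by our arguments.

## Appendix A Proof of Theorem 5.8(b)

Let $\alpha=1$ and $\epsilon=10^{-3}$, so that $\sum_{t<T}\delta_t\le\epsilon^2$. Up to a common orthogonal factor on the right, the iterates are $G_t=H_t=\operatorname{Diag}(x_t,y_tI_4)$, with $x_0=2$ and $y_0=\epsilon$.

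Put $a=x^2-3$ and $b=y^2+1-\epsilon^2$. Then $f=\frac12a^2+2b^2+\text{const}$, and the search direction is
$$
(\xi,\zeta)=-\left(\frac{ax}{x^2+\delta},\ \frac{by}{y^2+\delta}\right).
$$
Monotonicity of $f$ gives $a^2+4b^2\le5$. Hence $|y|\le0.35$ and $1-\epsilon^2\le b\le1.12$ at every iterate.

Let $z_t=|y_t|+\delta_t/|y_t|$, so that $|\zeta_t|=b_t/z_t$. We show by induction that, for $t<T$,

$$
y_t\ne0,\qquad z_t\le10^{-2},\qquad|x_t-2|\le10^{-3}.\tag{20}
$$

This holds at $t=0$, where $z_0\le2\epsilon$. Assume it up to $t$. Then $0.49\le|\xi_t|\le0.51$. Since $s_t=|y_{t+1}-y_t|\,z_t/b_t\le0.004$, we have $|x_{t+1}-2|\le0.005$.

Line minimization gives $a_{t+1}x_{t+1}\xi_t+4b_{t+1}y_{t+1}\zeta_t=0$. Consequently,
$$
|y_{t+1}|=\frac{a_{t+1}x_{t+1}|\xi_t|}{4b_{t+1}b_t}\,z_t\in\left[\frac{z_t}8,\frac{z_t}2\right].
$$
In particular, $y_{t+1}\neq0$. Since $z_t\ge2\sqrt{\delta_t}\ge2\sqrt{\delta_{t+1}}$, we obtain
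$$
z_{t+1}\le\tfrac12z_t+4\sqrt{\delta_{t+1}},\qquad|x_{t+1}-x_t|\le\frac{3z_t^2|\xi_t|}{2b_t}\le z_t^2.
$$
The triangle inequality in $\ell^2$ gives
$$
\sum_{j\le\min(t+1,T-1)}z_j^2\le4\Big(z_0^2+16\sum_{j<T}\delta_j\Big)\le80\epsilon^2<10^{-4}.
$$
This closes the induction (20) and also yields $|x_T-2|\le10^{-4}$. Therefore $\|\nabla f(W_T)\|\ge\sqrt2\,a_Tx_T\ge2$. Undoing the normalization multiplies the gradient by $\alpha^{3/2}$. □
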